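\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{exmpl}{Example}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dam}{dam}

\title{The Price of Griefing: How Well Any Deterministic Rule Can Break Unanimity Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Blockchain applications often need transactions to execute in a particular order, and transactions that touch several applications can tie these needs into cycles. The \emph{unanimity override} of Canidio (2026) follows the applications when they agree and breaks cycles with a fallback. It is open to griefing: by adding transactions, an attacker can reverse unanimous comparisons between other people's transactions. Canidio asks whether a fallback that exploits the structure of the cycles can do better. I determine how much better, among deterministic rules that follow unanimity on every block without cycles. The \emph{damage} of an attack is the smallest number of transactions that meet all the honest comparisons it reverses. Under unanimity override, one injected transaction can cause damage of about half the block. A fallback based on minimum feedback vertex sets keeps the guarantees of unanimity override and limits the damage to $k+b$. Here $b$ is the number of attacker transactions, and $k$ is the number of honest transactions whose removal eliminates all honest cycles. No rule can guarantee less than $k+b-1$, whatever its running time. Hence damage cannot be bounded by the attacker's effort alone. Moreover, every rule admits a block of at most $n$ transactions in which one injection causes damage $\Omega(n^{1/4})$, while a rule that gives up the gating guarantees achieves $O(\sqrt n)$. The lower bounds hold even if each transaction touches two applications and no two applications disagree about any pair.
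\end{abstract}

\section{Introduction}

Applications on a blockchain share one execution order, but each has its own needs. One exchange wants cancellations to run before trades; another wants price updates to run before swaps. As long as each transaction touches a single application, all these wishes can be granted. Once a transaction can trade on one exchange and cancel on another, they can form a cycle, and some must be denied.

\citet{canidio} proposes a rule for this problem, unanimity override. It respects the comparisons on which the relevant applications agree. When these form a cycle, it repeatedly demotes the lowest-priority transaction that lies on a cycle and is ranked by several applications. He shows that transactions ranked by only one application, and \emph{gated} transactions that no attacker can outrank, keep their priority under any attack. He also shows that no rule can satisfy all preferences over the remaining transactions, because applications may disagree about them.

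The rule has a cost that ordering by priority fee does not have. An attacker can \emph{grief}: it can reverse a unanimous comparison between two transactions that belong to other people. Canidio exhibits such an attack on one pair, and leaves open whether a fallback that uses the topology of the cycles could restrict the attacker further. His impossibility result does not settle this question, since griefing concerns pairs on which nobody disagrees.

In this paper, I ask how much of a block an attacker can grief. I consider all deterministic rules that follow unanimity whenever it is acyclic, and call them \emph{faithful}. I measure the damage of an attack by the smallest number of transactions that meet all the honest comparisons it reverses. Let $\tau$ denote the \emph{conflict level} of a block: the smallest number of transactions whose removal leaves no cycle.

The first result is that topology helps. Under unanimity override, one transaction injected into a block of $2m$ transactions with no cycle can cause damage $m$. I give a fallback that keeps Canidio's guarantees and whose damage never exceeds the conflict level of the attacked block (Proposition~\ref{prop:upper}). The damage is thus at most $k+b$, if the honest transactions have conflict level $k$ and the attacker controls $b$ transactions.

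The term $k$ looks avoidable. It reflects cycles that the attacker did not create, and one might expect a careful rule to leave their resolution alone when one more transaction arrives. The main result is that no faithful rule can do so. For every such rule and all $k$ and $b$, some attack causes damage at least $k+b-1$ (Proposition~\ref{prop:ramsey}). In effect, one transaction can make the protocol pay for all the honest conflicts a second time, with new victims. As a function of the conflict level of the attacked block, the bound of my fallback is exactly optimal.

The blocks behind this sharp bound are enormous, so I give a second construction, of polynomial size. For every faithful rule, one injection can cause damage $s$ in a block of at most $78s^4$ transactions. If the rule always stays within a factor $q$ of the least possible amount of overriding, the damage is $\Omega(n/q^3)$ in blocks of at most $n\geq144q^2$ transactions (Proposition~\ref{prop:sperner}). Sublinear damage therefore requires overriding much more than necessary. This also suffices: a rule that does so, and gives up the gating guarantees, limits the damage of one injection to $3\sqrt n+2$ (Proposition~\ref{prop:freeze}).

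Two caveats apply. The lower bounds are worst-case statements about the honest block, which the attacker finds and does not build. And they concern deterministic rules. This includes any rule run with a fixed seed, but it leaves open what randomness drawn after the block is fixed can achieve.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:fallback} presents the new fallback, Section~\ref{sec:limits} the lower bounds, and Section~\ref{sec:freeze} the rule with sublinear damage. Proofs are collected in the appendix.

\paragraph{Literature.} The model, the notion of griefing and the question come from \citet{canidio}. Manufacturing cycles is also a known attack on fair ordering, where the inputs are the orders in which validators receive transactions \citep{kelkar,vafadar}; see \citet{he} for recent work on breaking those cycles. Ranking alternatives so as to overrule as little as possible goes back at least to \citet{slater}. My fallback adapts that idea so that Canidio's guarantees survive.

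Damage is a one-sided relative of the \emph{sensitivity} of an algorithm, the change in its output caused by one change in its input \citep{varma}. \citet{yoshidazhou} use Ramsey theory to show that deterministic constant-factor approximations of maximum matching have sensitivity $\Omega(\log^* n)$. \citet{fleming} prove polynomial lower bounds for several problems, including near-optimal vertex cover, and \citet{fhy} do so for set cover with a polylogarithmic approximation factor; see also \citet{yoshidazhang}. Those polynomial bounds cover randomized algorithms, which mine do not. On the other hand, my main bounds assume no approximation guarantee, and they count only comparisons that an insertion newly violates. I know of no earlier bound of this kind for ordering rules.

Both lower-bound arguments have precedents in learning theory. The first adapts the interior-point problem of \citet{bun} and the use of Ramsey theory by \citet{alon}. The second uses Sperner's lemma to find one input that is close to many different outputs, as in the topological lower bounds for list replicability \citep{dixon,chase}.

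\section{The model}\label{sec:model}

I use the model of \citet{canidio}, with interactions declared in advance. A block $X$ is a finite set of transactions, and it comes with a strict \emph{default order}. Each application $a_t$ has a utility $U_t$ over the transactions that interact with it, where higher means earlier. The application is \emph{opinionated} if $U_t$ is not constant. A transaction is \emph{no-opinion}, \emph{single-opinion} or \emph{multi-opinion} if it interacts with zero, one, or several opinionated applications.

Write $x\succ_u y$ if all applications that interact with both transactions weakly prefer $x$, and at least one strictly. I call such a pair a \emph{comparison}. Whether $(x,y)$ is a comparison does not depend on the rest of the block. A \emph{feedback set} of $X$ is a set of transactions whose removal leaves no cycle of comparisons. The \emph{conflict level} $\tau(X)$ is the smallest size of a feedback set.

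A \emph{rule} is any deterministic function that assigns an execution order to each block and default order. It may use everything about the transactions and applications, and any amount of computation. A comparison $(x,y)$ is \emph{respected} if $x$ executes before $y$, and \emph{overridden} otherwise. Given a rule, $V(X)$ denotes the set of overridden comparisons.

\begin{defn}[faithful rule]
A rule is \emph{faithful} if $V(X)=\varnothing$ whenever $\tau(X)=0$.
\end{defn}

Unanimity override is faithful, whichever fallback it uses. So are the Paretian variants in Section~7 of \citet{canidio}.

A set of transactions \emph{covers} a set $E$ of comparisons if it contains at least one transaction of each. Let $\cov(E)$ be the smallest size of a cover. Every cycle contains an overridden comparison, so $\cov(V(X))\geq\tau(X)$ under every rule.

\paragraph{Attacks.} An attack turns a baseline block $X$ into a block $X'$. The attacker may add transactions, replace its own, deploy applications and choose the default order. It cannot remove the other transactions, which I call \emph{honest}, or change how they are ranked by applications. Comparisons between honest transactions are therefore the same in both blocks.

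\begin{defn}[damage]
An attack \emph{reverses} a comparison between two honest transactions if the comparison is respected in $X$ and overridden in $X'$. The \emph{damage} $\dam(X,X')$ is $\cov(E)$, where $E$ is the set of reversed comparisons.
\end{defn}

This measure does not count one misplaced transaction many times. It is conservative: damage $s$ implies that at least $s$ different transactions are overtaken, and that at least $s/2$ disjoint pairs are reversed. The lower bounds thus also apply to the number of victims and to the number of reversed pairs. The upper bounds apply only to damage as defined.

The lower bounds use only \emph{injections}. In an injection, all of $X$ is honest, $X'\supseteq X$, and the applications and the default order on $X$ are unchanged. It is a \emph{single} injection if $|X'\setminus X|=1$. For these bounds, fix any default order on the possible transactions. For instance, all may pay the same fee, with ties broken by hash.

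\paragraph{Two-class applications.} All my constructions use applications that accept every sender and have two classes, \emph{early} ($U_t=1$) and \emph{late} ($U_t=0$). For $p\neq p'$, a transaction has \emph{type} $[p,p']$ if it is late at $a_p$, early at $a_{p'}$, and interacts with nothing else. Think of a trade on one exchange bundled with a cancellation on another.

I never put types $[p,p']$ and $[p',p]$ in the same block. Then no two applications disagree about any pair, and $x\succ_u y$ holds exactly when $x$ is early at the application at which $y$ is late.

The \emph{layer} $L_v$ of a block is the set of its transactions of type $[v,v+1]$, and $|L_v|$ is its \emph{width}. A \emph{ring} is a block made of $K\geq3$ layers, with indices taken modulo $K$. Its comparisons are the pairs in $L_v\times L_{v+1}$. Every cycle visits every layer, so the conflict level of a ring is its smallest width.

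\begin{exmpl}[one transaction griefs half the block]
Take a ring with widths $m$, $m$ and $0$, and let the default order rank $L_1$ below all other transactions. There is no cycle, so $L_1$ executes before $L_2$. Now inject one transaction into $L_3$. Unanimity override demotes the members of $L_1$ one by one, and places them after all the other transactions. Every comparison in $L_1\times L_2$ is reversed, so the damage is $m$.
\end{exmpl}

\section{The minimum fallback}\label{sec:fallback}

In the example it would have been enough to override comparisons that involve the injected transaction. This suggests demoting a smallest feedback set. But such a set may contain single-opinion transactions, and demoting them would break one of Canidio's guarantees. The remedy is to let them move up instead.

\medskip
\noindent\textbf{Minimum fallback.} Choose a smallest feedback set $F$ of the block, breaking ties by a fixed rule. Discard a comparison $(x,y)$ if it lies on a cycle, $x$ is multi-opinion, and $x$ or $y$ belongs to $F$. Complete the remaining comparisons by the algorithm of \citet{kahn}: among the transactions with no unscheduled predecessor, always schedule the highest in the default order.
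\medskip

\begin{lemma}\label{lem:acyclic}
The comparisons that the minimum fallback keeps contain no cycle.
\end{lemma}

Appendix~\ref{app:acyclic} gives the proof. The idea is that a surviving cycle could always skip a member of $F$.

\begin{proposition}[upper bound]\label{prop:upper}
In every block, the minimum fallback satisfies the following.
\begin{enumerate}[label=(G\arabic*)]
\item Every comparison $(x,y)$ with $x$ single-opinion is respected.
\item Every comparison that lies on no cycle is respected.
\item A no-opinion transaction is preceded only by transactions that are higher in the default order.
\end{enumerate}
Moreover, $\cov(V(X))=\tau(X)$ for every $X$. If the honest transactions have conflict level at most $k$, and the attacked block $X'$ contains at most $b$ attacker transactions, then
\[
\dam(X,X')\leq\tau(X')\leq k+b.
\]
\end{proposition}

See Appendix~\ref{app:upper} for the proof. Properties (G1)--(G3) deliver all the guarantees of \citet{canidio}. His single-opinion guarantee (his Proposition~4) follows from (G1), and his no-opinion guarantee (Proposition~6) from (G3). For the two gating guarantees (Propositions~2 and~3), his arguments show that a gated transaction lies on no cycle of the attacked block, and that its protected comparisons persist under attack. Neither fact depends on the rule, and (G2) then applies.

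Finding $F$ is NP-hard, although it takes polynomial time with a fixed exponent when $\tau$ is bounded \citep{chen}. The proofs work for any feedback set, with $|F|$ as the bound on damage. The approximation algorithm of \citet{even} therefore gives a polynomial-time rule with (G1)--(G3), at the cost of a factor $O(\log n\log\log n)$ in damage on blocks of size $n$.

\section{The limits of cycle-breaking}\label{sec:limits}

A rule has one defense against being made to change its mind. It can \emph{hedge}, by overriding in the baseline the comparisons that an attack might later force it to override. Both lower bounds show first that a rule with small damage can hedge only a little. They then find a baseline with more possible futures than the rule can hedge against.

\begin{lemma}[accumulation]\label{lem:accumulate}
Under any rule, injections satisfy the following.
\begin{enumerate}[label=(\roman*)]
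\item If $X^0\subseteq\dots\subseteq X^j$, then $\dam(X^0,X^j)\leq\sum_{i=1}^j\dam(X^{i-1},X^i)$.
\item If $X\subseteq X'$, then $\cov(V(X'))\leq\cov(V(X))+\dam(X,X')+|X'\setminus X|$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:accumulate} contains the short proof. Part (ii) limits hedging. Every block can be built by injecting $\tau(X)$ transactions into an acyclic one, where a faithful rule overrides nothing.

The next lemma says where a rule cuts a sequence of layers. Write $N_v=L_{v-1}\cup L_v\cup L_{v+1}$. Call $L_v$ a \emph{barrier} of a block if the overridden comparisons between $L_v$ and $L_{v-1}\cup L_{v+1}$ cannot be covered by fewer than $|L_v|$ transactions.

\begin{lemma}[barriers]\label{lem:barrier}
Under any rule, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Consider consecutive nonempty layers of a block, possibly a whole ring. Suppose that every choice of one transaction from each contains an overridden comparison. Then one of these layers is a barrier.
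\item Let $X\subseteq X'$ be an injection, let $C$ cover $V(X)$, and let $L_v$ be a barrier of $X'$. Then, with layers taken in $X'$,
\[
\dam(X,X')\geq|L_v|-\bigl|N_v\cap\bigl(C\cup(X'\setminus X)\bigr)\bigr|.
\]
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:barrier}, is an exchange argument. In words, the rule must pay for some layer in full. If it had not hedged near that layer, the payment is damage.

\subsection{Damage and the conflict level}

\begin{proposition}[the minimum fallback is optimal]\label{prop:ramsey}
Let $k\geq0$ and $b\geq1$ be integers, and put $d=k+b-1$. For every faithful deterministic rule there is an injection $X\subseteq X'$ with
\[
\tau(X)\leq k,\qquad |X'\setminus X|\leq b,\qquad \tau(X')\leq d,\qquad \dam(X,X')\geq d.
\]
It uses only two-class applications, and transactions that interact with exactly two of them.
\end{proposition}

Appendix~\ref{app:ramsey} has the proof. For intuition, take a very long line of layers of width $d$. Add transactions that each close a stretch of the line into a cycle, with all stretches overlapping. Removing any one layer in the overlap breaks every cycle, so the conflict level is at most $d$. There are too many closing transactions for the rule to override comparisons at all of them, so it must put a barrier within one of the stretches. By Ramsey theory, on some family of such blocks the position of the barrier reveals an endpoint of one particular stretch. Remove the transaction that closes this stretch. The attacker can then put it back with any endpoint it likes, and so steer the barrier to a place where the rule has not hedged.

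Propositions~\ref{prop:upper} and~\ref{prop:ramsey} answer Canidio's question for this measure of griefing. The best guarantee in terms of $k$ and $b$ is $k+b$ or $k+b-1$. The best guarantee in terms of $\tau(X')$ is exactly $\tau(X')$, and the lower bound needs only a single injection.

\subsection{Damage and the size of the block}

Because it relies on Ramsey theory, the last result would not rule out damage that grows extremely slowly with the size of the block. The next one does.

\begin{proposition}[polynomial lower bounds]\label{prop:sperner}
Fix a faithful deterministic rule.
\begin{enumerate}[label=(\roman*)]
\item For every integer $s\geq1$, some single injection has damage at least $s$ and yields a ring with at most $78s^4$ transactions and $6s$ applications.
\item Let $q\geq1$ and $n\geq144q^2$ be integers. Suppose that $\cov(V(X))\leq q\,\tau(X)$ for all blocks of at most $n$ transactions. Then some single injection has damage at least $n/(576q^3)$ and yields a ring with at most $n$ transactions.
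\end{enumerate}
\end{proposition}

The proof appears in Appendix~\ref{app:sperner}. Let the widths of a ring vary, keeping the smallest equal to $d$. The rule must choose a barrier, and it cannot afford a very wide one. This is the boundary condition of Sperner's lemma. There is thus a ring from which a few injections can make \emph{any} layer a barrier, and the rule cannot hedge against all of them.

Part (ii) applies to the minimum fallback with $q=1$. This is consistent with Proposition~\ref{prop:upper}, because the rings involved have a conflict level linear in $n$.

Part (ii) also has a purely algorithmic reading. Suppose that a deterministic algorithm returns a feedback vertex set $F$ of a directed graph, at most $q$ times larger than the optimum. Executing $X\setminus F$ in topological order and then $F$ in default order is a rule as in (ii). Every comparison reversed by an injection involves a transaction that enters or leaves $F$. Hence, for $n\geq144q^2$, adding one vertex can change the algorithm's output by $\Omega(n/q^3)$ vertices on graphs with at most $n$ vertices.

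\section{Overriding more to be griefed less}\label{sec:freeze}

Proposition~\ref{prop:sperner} says that sublinear damage requires heavy hedging. A simple way to hedge is to move toward a fixed order gradually as conflict grows.

Define a \emph{reference order} as follows. No-opinion transactions come first. Single-opinion transactions come next, grouped by application in a fixed order, with each group sorted by decreasing $U_t$. Multi-opinion transactions come last. The default order breaks all ties.

\medskip
\noindent\textbf{Freezing rule.} Execute the first $\min\{|X|,\tau(X)^2\}$ transactions of the reference order, in that order. Then order the remaining transactions by the minimum fallback, as if they were the whole block.
\medskip

\begin{proposition}[sublinear damage]\label{prop:freeze}
The freezing rule is faithful and satisfies (G1) and (G3). A single injection into a block of $n$ transactions has damage at most $3\sqrt n+2$.
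\end{proposition}

Appendix~\ref{app:freeze} gives the proof. When conflict is low, few transactions are newly frozen and few comparisons need to be cut. When conflict is high, everything is already frozen. The price is (G2), and with it the gating guarantees: the rule overrides comparisons that lie on no cycle.

\section{Conclusion}

A better fallback removes much of the griefing that unanimity override allows, without weakening its guarantees. It cannot remove all of it. Under every deterministic rule that follows unanimity on acyclic blocks, the conflicts among honest transactions can serve as leverage for a single attacker transaction. The minimum fallback concedes exactly this leverage, up to one transaction.

I leave three questions open. The first is the best bound in terms of block size, which lies between $n^{1/4}$ and $n^{1/2}$ up to constants. The second is whether a polynomial saving over linear damage is compatible with (G2). The third is whether randomness drawn after the block is fixed can bound the expected damage in terms of $b$ alone.

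\appendix

\section{Mathematical appendix}

\subsection{Proof of Lemma~\ref{lem:acyclic}}\label{app:acyclic}

\begin{proof}
Suppose that the kept comparisons contain a cycle, and take a shortest one. It contains some $x\in F$. Let $w$ and $y$ be the predecessor and successor of $x$ on it. The comparisons $(w,x)$ and $(x,y)$ lie on a cycle, involve a member of $F$, and were kept. Hence neither $w$ nor $x$ is multi-opinion.

A comparison requires a shared opinionated application. So $w$ and $x$ are single-opinion at the same application $a_t$, and $U_t(w)>U_t(x)>U_t(y)$. In particular $w\neq y$. Since $a_t$ is the only opinionated application of $w$, we have $w\succ_u y$. This comparison is kept because $w$ is single-opinion. Skipping $x$ gives a shorter cycle, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
By Lemma~\ref{lem:acyclic}, Kahn's algorithm schedules the whole block and respects every kept comparison. The comparisons in (G1) and (G2) are never discarded. A no-opinion transaction has no predecessor, so it is eligible at every step until it is scheduled. This gives (G3).

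Every overridden comparison was discarded, and so involves a member of $F$. Thus $\cov(V(X))\leq|F|=\tau(X)$, and the opposite inequality holds for every rule.

Reversed comparisons belong to $V(X')$, so $\dam(X,X')\leq\tau(X')$. Finally, a feedback set of the honest transactions, together with all attacker transactions, is a feedback set of $X'$. Hence $\tau(X')\leq k+b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accumulate}}\label{app:accumulate}

\begin{proof}
A comparison that is respected in $X^0$ and overridden in $X^j$ is reversed at some intermediate step. The union of smallest covers for the steps proves (i).

A comparison in $V(X')$ involves a member of $X'\setminus X$, or belongs to $V(X)$, or is reversed. Covering the three kinds separately proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

\begin{proof}
(i) Let $E$ be the set of overridden comparisons among the given layers, and let $D$ be a smallest cover of $E$. If $D$ missed a transaction in every layer, those transactions would contain an uncovered member of $E$. So $L_v\subseteq D$ for some $v$.

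Suppose that the members of $E$ involving $L_v$ had a cover $D'$ with $|D'|<|L_v|$. Then $(D\setminus L_v)\cup D'$ would be a smaller cover of $E$. So they have no such cover. Since they all join $L_v$ to an adjacent layer, $L_v$ is a barrier.

(ii) Consider the comparisons between $L_v$ and $L_{v-1}\cup L_{v+1}$ that are overridden in $X'$. Both transactions of each lie in $N_v$. Those that involve an injected transaction, or that belong to $V(X)$, are covered by $N_v\cap(C\cup(X'\setminus X))$. The others are reversed, so they are covered by $\dam(X,X')$ transactions. The two covers together have at least $|L_v|$ members.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ramsey}}\label{app:ramsey}

I use the finite canonical Ramsey theorem \citep{erdosrado}. It states that for all $r$ and $M$ there is a $K$ with the following property. For every function $f$ on the $r$-element subsets of $\{1,\dots,K\}$, with any range, there are a set $W$ of size $M$ and a set $I\subseteq\{1,\dots,r\}$ such that, for all $r$-element $S,S'\subseteq W$, we have $f(S)=f(S')$ if and only if $S$ and $S'$ have the same $i$-th smallest element for every $i\in I$.

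\begin{proof}
The case $d=0$ is trivial, so assume $d\geq1$. Put
\[
\alpha=(k+2)d,\qquad m=\alpha+1,\qquad B=3m+1,
\]
and take $K$ from the canonical Ramsey theorem with $r=2m$ and $M=2m+B$.

\emph{Step 1: the blocks.} Use two-class applications $a_1,\dots,a_{K+1}$, and fix layers $L_1,\dots,L_K$ of width $d$. Here indices are not cyclic, and $L_0=L_{K+1}=\varnothing$. For all $1\leq \ell<h\leq K$, fix a transaction $z(\ell,h)$ of type $[h+1,\ell]$, which I call a \emph{closer}. For $S=\{s_1<\dots<s_{2m}\}\subseteq\{1,\dots,K\}$, let $X(S)$ consist of all the layers and the $m$ closers $z(s_j,s_{m+j})$, for $1\leq j\leq m$.

The comparisons of $X(S)$ are those between consecutive layers, together with those that put each closer $z(\ell,h)$ below $L_h$ and above $L_\ell$. There are none between closers, because every left endpoint is smaller than every right endpoint.

Consider any sub-block, and an index $u$ with $\ell\leq u\leq h$ for all its closers $z(\ell,h)$. Then its layer $L_u$ is a feedback set. To see this, view a transaction of type $[p,p']$ as an arc from $p$ to $p'$, so that cycles of comparisons give closed walks. A closed walk must use a closer, since all other arcs increase the index. A closer goes from an index above $u$ to one that is at most $u$, and only members of $L_u$ lead back. In particular, taking $u=s_m$ shows that $X(S)$ and all its sub-blocks have conflict level at most $d$.

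Suppose, for a contradiction, that every injection $X\subseteq X'$ with $X'$ contained in some $X(S)$, $\tau(X)\leq k$ and $|X'\setminus X|\leq b$ has damage at most $d-1$.

\emph{Step 2: little hedging.} Let $Y$ be a sub-block of some $X(S)$. Remove a feedback set of size at most $d=k+b-1$. By faithfulness, nothing is overridden in what remains. Put back up to $k$ of the removed transactions one at a time, and then the others, if any, at once. These are at most $k+1$ injections, each of at most $b$ transactions into a block of conflict level at most $k$. Lemma~\ref{lem:accumulate}(ii) gives
\[
\cov(V(Y))\leq(k+1)(d-1)+d\leq\alpha.
\]

\emph{Step 3: an interior barrier.} Comparisons that involve different closers of $X(S)$ are disjoint, because the $2m$ endpoints are distinct. Since $m>\alpha$, some closer $z(\ell,h)$ is in no overridden comparison. Any choice of one transaction from each of $L_\ell,\dots,L_h$ forms a cycle with this closer, and so contains an overridden comparison. By Lemma~\ref{lem:barrier}(i), $X(S)$ has a barrier $L_{f(S)}$ with
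\[
s_1\leq f(S)\leq s_{2m}.
\]

\emph{Step 4: one closer steers the barrier.} Apply the canonical Ramsey theorem to $f$, obtaining $W$ and $I$. We have $|W|\geq4m$. By Step~3, the first $2m$ and the last $2m$ elements of $W$ have different values of $f$. Hence $I$ is nonempty; choose $i\in I$.

Since $|W|=2m+B$, there are $2m$-element sets $S_1,\dots,S_B\subseteq W$ whose $i$-th smallest elements are distinct and which agree in every other position. The indices $f(S_1),\dots,f(S_B)$ are then distinct. The blocks $X(S_1),\dots,X(S_B)$ have the same layers and $m-1$ closers in common.

\emph{Step 5: the attack.} Let $u$ be the largest left endpoint of a common closer. Let $X$ consist of the common closers and all the layers, with $b-1$ transactions removed from $L_u$. By Step~1, $\tau(X)\leq d-(b-1)=k$. Each $X(S_j)$ is obtained from $X$ by injecting $b$ transactions: those removed from $L_u$, and one closer.

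By Step~2, $V(X)$ has a cover $C$ of size at most $\alpha$. There are at most $3(\alpha+1)<B$ indices $v$ for which $N_v$ meets $C$ or $L_u$. Choose $j$ such that $v=f(S_j)$ is not among them. Closers belong to no layer, so $N_v$ contains no member of $C$ and no injected transaction. Lemma~\ref{lem:barrier}(ii) gives $\dam(X,X(S_j))\geq d$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sperner}}\label{app:sperner}

I use Sperner's lemma \citep{sperner} in the following form. Let $T\geq1$, and give each point $c\in\mathbb Z_{\geq0}^K$ with $\sum_v c_v=T$ a label $v\in\{1,\dots,K\}$ such that $c_v>0$. Then there are points $c^1,\dots,c^K$, with $c^v$ labeled $v$, any two of which differ by at most one in every coordinate. This is the lemma applied to the triangulation of \citet{freudenthal}. In that triangulation, the vectors of partial sums of two vertices of a cell differ, up to sign, by a vector of zeros and ones.

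\begin{proof}
Let $q\geq1$ and $d>6$ be integers, and put $K=6q$ and $h=qd+1$. Fix a list of $h$ transactions for each layer of a ring with $K$ layers. For $w\in\{0,\dots,h\}^K$, let $X(w)$ be the ring that uses the first $w_v$ transactions of the $v$-th list. It has at most $6q(qd+1)$ transactions.

\medskip
\noindent\emph{Claim.} If $\cov(V(X(w)))\leq q\,\tau(X(w))$ for all $w$, then some single injection between these rings has damage at least $(d-6)/(12q)$.
\medskip

\emph{Step 1: the labeling.} For $c\in\mathbb Z_{\geq0}^K$ with $\sum_v c_v=K(h-d)$, define
\[
w_v(c)=\max\{d,\,h-c_v\}.
\]
Some $c_v$ is at least $h-d$, so the smallest width of $X(w(c))$ is exactly $d$. The overridden comparisons of this ring can therefore be covered by $qd$ transactions.

Any choice of one transaction per layer is a cycle. By Lemma~\ref{lem:barrier}(i), the ring has a barrier $L_v$; label $c$ with one such $v$. By the definition of a barrier, $w_v(c)\leq qd<h$, so $c_v>0$. Sperner's lemma now provides points $c^1,\dots,c^K$.

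\emph{Step 2: a common baseline.} Put $X^v=X(w(c^v))$ and $X=\bigcap_v X^v$. The widths of $X$ are the coordinatewise minima of those of the $X^v$, so $\tau(X)=d$. Each $X^v$ is obtained from $X$ by adding at most one transaction to each layer.

Let $C\subseteq X$ be a cover of $V(X)$ with $|C|\leq qd$. Each member of $C$ lies in $N_v$ for three values of $v$. So there is a $v$ with
\[
|N_v\cap C|\leq 3qd/K=d/2.
\]

\emph{Step 3: the attack.} For this $v$, the layer $L_v$ is a barrier of $X^v$ of width at least $d$, and $N_v$ contains at most three injected transactions. Lemma~\ref{lem:barrier}(ii) gives $\dam(X,X^v)\geq d/2-3>0$. The passage from $X$ to $X^v$ consists of at most $K$ single injections. By Lemma~\ref{lem:accumulate}(i), one of them has damage at least $(d/2-3)/K=(d-6)/(12q)$. This proves the claim.

\emph{Part (i).} Take $q=s$ and $d=12s^2$. The rings have $6s$ applications and at most $6s(12s^3+1)\leq78s^4$ transactions. Suppose that every single injection between them has damage at most $s-1$.

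Any $X(w)$ can be built from an acyclic ring by filling a narrowest layer one transaction at a time. Faithfulness and Lemma~\ref{lem:accumulate}(ii) then give $\cov(V(X(w)))\leq s\,\tau(X(w))$. By the claim, some single injection has damage at least $s-1/(2s)>s-1$, a contradiction.

\emph{Part (ii).} Take $d=\lfloor n/(12q^2)\rfloor$. Then $d\geq12$ and $d\geq n/(24q^2)$. The rings have at most $6q(qd+1)\leq12q^2d\leq n$ transactions, so the claim applies. It gives damage at least
\[
\frac{d-6}{12q}\geq\frac{d}{24q}\geq\frac{n}{576q^3}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:freeze}}\label{app:freeze}

\begin{proof}
Call the initial segment of the reference order that the rule executes first the \emph{frozen set}. If $y$ is frozen, the order between $y$ and any other transaction is the reference order.

\emph{Step 1: the guarantees.} If $\tau(X)=0$, nothing is frozen, and the rule is faithful by (G2) for the minimum fallback. The reference order satisfies (G1) and (G3) by construction. A pair with a frozen member follows the reference order, and any other pair follows the minimum fallback. So (G1) and (G3) hold.

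\emph{Step 2: the damage.} Let $|X|=n$, let $X'$ contain one more transaction, and put $t=\tau(X)$. Then $t\leq\tau(X')\leq t+1$. Let $P$ and $P'$ be the frozen sets of $X$ and $X'$. The injection does not change the reference order on $X$, so $P$ and $P'\cap X$ are both initial segments of it.

Consider a reversed comparison $(x,y)$, so that $y$ executes before $x$ in $X'$ but not in $X$. If $y\in P'$, then $y$ precedes $x$ in the reference order, and therefore $y\notin P$. If $y\notin P'$, then $x\notin P'$ as well, and the comparison is overridden by the minimum fallback on $X'\setminus P'$. By Proposition~\ref{prop:upper},
\[
\dam(X,X')\leq|(P'\cap X)\setminus P|+\tau(X'\setminus P').
\]
If $t^2\geq n$, then $P=X$ and $|X'\setminus P'|\leq1$, so both terms vanish. Otherwise $|P|=t^2$ and $|P'|\leq(t+1)^2$. The first term is then at most $2t+1$ and the second at most $t+1$. The total is at most $3t+2\leq3\sqrt n+2$.
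\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{alon}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Bun et~al.(2015)]{bun}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem[Canidio(2026)]{canidio}
A.~Canidio. Ordering by unanimity: Giving applications sequencing rights without breaking composability. arXiv:2607.06144, 2026.

\bibitem[Chase et~al.(2023)]{chase}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Chen et~al.(2008)]{chen}
J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan, and I.~Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem[Dixon et~al.(2023)]{dixon}
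P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Erd\H{o}s and Rado(1950)]{erdosrado}
P.~Erd\H{o}s and R.~Rado. A combinatorial theorem. \emph{Journal of the London Mathematical Society}, 25:249--255, 1950.

\bibitem[Even et~al.(1998)]{even}
G.~Even, J.~Naor, B.~Schieber, and M.~Sudan. Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20:151--174, 1998.

\bibitem[Fleming and Yoshida(2024)]{fleming}
N.~Fleming and Y.~Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

\bibitem[Fleming et~al.(2026)]{fhy}
N.~Fleming, M.~Hopkins, and Y.~Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

\bibitem[Freudenthal(1942)]{freudenthal}
H.~Freudenthal. Simplizialzerlegungen von beschr\"ankter Flachheit. \emph{Annals of Mathematics}, 43:580--582, 1942.

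\bibitem[He et~al.(2026)]{he}
J.~He, W.~Qiu, Y.~Liu, S.~Zhuo, and K.-Y. Lam. Breaking cycles for scalable fair ordering in blockchain systems. arXiv:2609.00837, 2026.

\bibitem[Kahn(1962)]{kahn}
A.~B. Kahn. Topological sorting of large networks. \emph{Communications of the ACM}, 5(11):558--562, 1962.

\bibitem[Kelkar et~al.(2020)]{kelkar}
M.~Kelkar, F.~Zhang, S.~Goldfeder, and A.~Juels. Order-fairness for Byzantine consensus. In \emph{CRYPTO}, 2020.

\bibitem[Slater(1961)]{slater}
P.~Slater. Inconsistencies in a schedule of paired comparisons. \emph{Biometrika}, 48:303--312, 1961.

\bibitem[Sperner(1928)]{sperner}
E.~Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 6:265--272, 1928.

\bibitem[Vafadar and Khabbazian(2023)]{vafadar}
M.~A. Vafadar and M.~Khabbazian. Condorcet attack against fair transaction ordering. arXiv:2306.15743, 2023.

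\bibitem[Varma and Yoshida(2023)]{varma}
N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. \emph{SIAM Journal on Computing}, 52(4), 2023.

\bibitem[Yoshida and Zhang(2026)]{yoshidazhang}
Y.~Yoshida and Z.~Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

\bibitem[Yoshida and Zhou(2021)]{yoshidazhou}
Y.~Yoshida and S.~Zhou. Sensitivity analysis of the maximum matching problem. In \emph{ITCS}, 2021. arXiv:2009.04556.

\end{thebibliography}

\end{document}
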